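# Symplectic Basis Construction Below One Pass: Matching Bounds on the Number of Full-Order Solves

Claude

*Autonomous unpublished manuscript*

## Abstract

The one-pass randomized complex SVD of Herkert, Haasdonk and Fehr builds an ortho-symplectic reduced basis with one full-order solve per time step. We determine how far this number of solves can be reduced. Consider an implicit midpoint trajectory with $T$ snapshots of a linear Hamiltonian system of Schrödinger type. We seek a basis of complex dimension $n$ whose relative projection error is at most $1+\varepsilon$ times the larger of the complex-SVD error and a tolerance $\delta$.

Methods that stay in the span of the computed time steps need almost a full pass when $\varepsilon$, $\delta$ and $n/T$ are small. With adaptively chosen complex shifts, we show that

$$O\Big(\frac n\varepsilon\Big(\frac{\log T}{\log\log T}+\log\frac1\delta\Big)\Big)$$

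solves suffice deterministically. Conversely, for small $\varepsilon$, $n/\varepsilon\le T^{1/4}$ and sufficiently large state dimension, every randomized method with arbitrary shifts and right-hand sides needs $\Omega(\frac n\varepsilon\log T/\log\log T)$ solves. In this range the bounds match for $T^{-1/\log\log T}\le\delta\le1/2$. The upper bound extends to ensembles of positive definite quadratic Hamiltonians of condition number at most $\kappa$, with $\kappa n/\varepsilon^2$ in place of $n/\varepsilon$ per trajectory. All results assume exact arithmetic.

## 1 Introduction

Symplectic model order reduction approximates a Hamiltonian system by a smaller Hamiltonian system. A standard basis construction is the complex SVD (cSVD) of a snapshot matrix [2]. Its randomized variant rcSVD [3] avoids storing the snapshots at the price of generating each trajectory twice. Herkert, Haasdonk and Fehr [1] remove the second pass with their method Ops-rcSVD, and attribute its runtime advantage to the saved trajectory generation. What remains is one implicit solve per time step. This raises the question of how many full-order solves are needed to match the cSVD at all.

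Rational Krylov and low-rank ADI methods replace time steps by solves at chosen complex shifts [4, 5]. Their a priori bounds use an enclosure of the spectrum [6], so they do not detect low rank that is caused by the initial value. Adaptive shift rules exist [7, 8], but for undamped systems we know of no published bound on their number of solves relative to the best rank-$n$ error. Query lower bounds for low-rank approximation [11, 12, 14] concern matrix–vector products, which are weaker than shifted solves.

The closest results in spirit concern sparse Fourier transforms. Searching a tree for heavy frequencies is a classical idea [9]. Hassanieh, Indyk, Katabi and Price [10] prove that recovering $k$ out of $T$ frequencies needs $\Omega(k\log(T/k)/\log\log T)$ adaptive samples. Neither their algorithms nor their lower bound apply here. A late snapshot is not available at unit cost, and a solve returns an exact vector instead of a noisy scalar.

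Write $\Lambda:=\log T/\log\log T$. Our contributions are as follows.

1. We construct a deterministic method that reaches the accuracy stated in the abstract for one trajectory of Schrödinger type with $O(\frac n\varepsilon(\Lambda+\log\frac1\delta))$ solves (Theorem 1). It needs no information on the spectrum. A version with cost factor $\kappa n/\varepsilon^2$ covers ensembles of positive definite quadratic Hamiltonians, including both model problems of [1] (Corollary 1).

2. We show that methods confined to the span of the computed time steps need $(1-4\varepsilon^{1/3})T-n$ snapshots on an explicit example, for $n$ dividing $T$ and $\delta\le1/6$ (Proposition 2). In this class, the single pass of [1] is asymptotically optimal.

3. We prove the lower bound $\Omega(\frac n\varepsilon\Lambda)$ for all randomized methods, for small $\varepsilon$, $n/\varepsilon\le T^{1/4}$ and large state dimension (Theorem 2). For $n$ above an absolute constant, even a constant-factor approximation of the cSVD error needs $\Omega(n\Lambda)$ solves.

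Section 2 fixes the model. Section 3 contains the construction and its analysis, and Section 4 the lower bounds. Section 5 summarizes the results and their limits. A simulation lemma is proved in the appendix.

## 2 Background on the complex SVD and shifted solves

Throughout, $T\ge16$, and $C$ denotes absolute constants that may change from line to line.

### 2.1 Hamiltonian trajectories and the complex SVD

Consider $\dot x=J_{2N}Hx$ with $x=[q^\top,p^\top]^\top$. We say that the system is of *Schrödinger type* if $H=\operatorname{diag}(A,A)$ with $A$ real symmetric, as in the first model problem of [1]. Then $y=q+\mathrm ip$ satisfies $\dot y=-\mathrm iAy$. The implicit midpoint rule with step $\tau$ has the unitary propagator and complex snapshot matrix

$$U=(I+\tfrac{\mathrm i\tau}2A)^{-1}(I-\tfrac{\mathrm i\tau}2A),\qquad Y=[b,Ub,\dots,U^{T-1}b],$$

where $b\neq0$ is the initial value.

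A matrix $Z\in\mathbb C^{N\times n}$ with orthonormal columns defines the ortho-symplectic basis

$$V=\begin{bmatrix}\operatorname{Re}Z&-\operatorname{Im}Z\\ \operatorname{Im}Z&\operatorname{Re}Z\end{bmatrix},$$

whose relative projection error is

$$e(Z)=\|(I-ZZ^*)Y\|_F/\|Y\|_F.$$

The cSVD takes the leading $n$ left singular vectors of $Y$ and attains the minimal error, denoted by $e_n$. We assume $n\le\min\{N,T\}$. For $0<\varepsilon\le1$ and $0<\delta\le1/2$, our target is

$$e(Z)\le(1+\varepsilon)\max\{e_n,\delta\}.\tag{1}$$

### 2.2 Shifted solves

A *solve* returns $g(A)v$ for a chosen vector $v\in\mathbb C^N$ and a chosen rational function $g$ of degree one. The pole of $g$, possibly $\infty$, is the *shift*. If the shift is an eigenvalue, the method is told so and receives nothing else.

Midpoint steps, products with $A$ and shifted linear systems all count as one solve. Degree-one rational functions of $U$ do as well. A *method* knows $b$, $\tau$ and $T$, accesses $A$ only through solves, and may perform any other computation for free. For general $H$, solves are defined with $J_{2N}H$ in place of $A$. For systems of Schrödinger type the two counts agree up to a factor two.

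### 2.3 Spectral measures and cells

The spectral measure $\nu$ of a vector $v$ is the measure on the unit circle with $v^*f(U)v=\int f\,d\nu$. We write $\mu$ for that of $b$.

Let $M$ be the power of two in $[2T,4T)$. We divide the circle into $M$ equal half-open arcs, called *cells*, and write $x_c$ for the midpoint of the cell $c$. For functions on the circle, $\|\cdot\|$ is the $L^2$ norm for normalized arc length and $g'$ is the angular derivative. The first lemma is Gallagher's form of the large sieve [15].

**Lemma 1 (Sampling on cells).** *If $g$ is smooth with $\|g\|\le1$ and $\|g'\|\le T$, then $\sum_c\sup_c|g|^2\le17T$. In particular, $\int|g|^2d\nu\le17T\max_c\nu(c)$ for every measure $\nu$.*

*Proof.* Sum the inequality $\sup_c|g|^2\le\frac M{2\pi}\int_c|g|^2+2\int_c|gg'|$ over the cells. By Cauchy–Schwarz, the total is at most $M+4\pi T\le17T$. ∎

**Lemma 2 (Low rank implies few heavy cells).** *If $\|b\|=1$, then for every $\theta>0$,*

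$$\sum_c\min\{\mu(c),\theta\}\le34n\theta+2e_n^2.$$

*Proof.* Let $p_1,\dots,p_n$ be the polynomials whose coefficient vectors are the leading right singular vectors of $Y$, and set $f=T^{-1}\sum_j|p_j|^2$. Bessel's inequality gives $f\le1$, and $\int(1-f)\,d\mu=e_n^2$. By Lemma 1, $\sup_cf>1/2$ for at most $34n$ cells. The other cells have total mass at most $2e_n^2$. ∎

## 3 Basis construction with adaptive shifts

In this section $\|b\|=1$, and we use only that $U$ is unitary.

### 3.1 Locating heavy cells

Bisection would follow a heavy cell through $\log T$ scales. We gain a factor $\log\log T$ by skipping scales whenever a local variance is small. The main point is that a large variance occurs rarely.

**Lemma 3 (Search).** *Let $v$ have spectral measure $\nu$, and let $\theta>0$. With at most $C\Lambda\|v\|^2/\theta$ solves, one can list at most $C\|v\|^2/\theta$ cells that include all cells with $\nu(c)>\theta$.*

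*Proof.* If $\|v\|^2\le\theta$, return the empty list. Otherwise, choose a power of two $D\ge2$ of order $(\log T)^{1/5}$. Partition the circle successively into $1,D,D^2,\dots$ equal arcs, ending with the $M$ cells. This gives a tree with $O(\Lambda)$ levels and at most $D$ children per node.

For $|x|=1$ and $h>0$, choose $\rho\in(0,1)$ with $(1-\rho)^2=\rho h^2$. On the circle,

$$K_{x,h}(\zeta):=\frac{h^2}{h^2+|\zeta-x|^2}=\Big|\frac{1-\rho}{1-\rho\bar x\zeta}\Big|^2.$$

For an arc $I$ with midpoint $x$ and length $h$, write $K_I=K_{x,h}$. Then $K_I^2\ge1/2$ on $I$. If $j=\lfloor\operatorname{dist}(\xi,x)/h\rfloor$, with distance measured along the circle, then

$$C^{-1}(1+j)^{-2}\le K_I(\xi)\le C(1+j)^{-2}.\tag{2}$$

For fixed $\xi$, at most two arcs of each level share a value of $j$. Hence $\sum_IK_I\le C$ on every level.

Three solves determine the numbers

$$a_I=\int K_I\,d\nu,\qquad a_I'=\int K_I^2\,d\nu,\qquad z_I=\frac1{a_I'}\int\zeta K_I^2\,d\nu,$$

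and with them

$$s_I=h^{-2}\int|\zeta-z_I|^2K_I^2\,d\nu=h^{-2}a_I'(1-|z_I|^2).$$

We call $I$ *active* if $a'_I\ge\theta/2$, and an active arc *sharp* if $s_I\le\theta/(2D^2)$.

The search starts at the root and discards inactive arcs. For a sharp arc, it examines the $O(1)$ children within distance $h/D$ of $z_I$. For any other active arc, it examines all children. It returns the active cells that it reaches.

An arc of mass greater than $\theta$ is active. If its parent $I$ is sharp, the arc lies within distance $h/D$ of $z_I$, since otherwise $s_I>\theta/(2D^2)$. Thus every heavy cell is returned.

Each level has at most $C\|v\|^2/\theta$ active arcs, and at most $C\|v\|^2/(D\theta)$ arcs with $a_I>D\theta$. The children examined for sharp arcs and for these latter arcs therefore cost $C\Lambda\|v\|^2/\theta$ solves in total. Let $\mathcal I$ be the set of active arcs, on all levels, with $a_I\le D\theta$. We claim that

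$$\sum_{I\in\mathcal I}s_I\le CD\|v\|^2.\tag{3}$$

Given (3), at most $CD^3\|v\|^2/\theta$ arcs of $\mathcal I$ fail to be sharp. Their children cost $CD^4\|v\|^2/\theta\le C\Lambda\|v\|^2/\theta$ solves, which proves the lemma.

To show (3), write the variance as a double integral:

$$s_I=\frac1{2a'_Ih^2}\iint|\zeta-\xi|^2K_I(\zeta)^2K_I(\xi)^2\,d\nu(\zeta)\,d\nu(\xi).$$

At the cost of a factor two, we restrict to $|\zeta-x|\ge|\xi-x|$, where $K_I(\zeta)\le4K_{\xi,h}(\zeta)$. Set $u(\xi,h)=\int K_{\xi,h}\,d\nu$, which increases with $h$. We have

$$h^{-2}|\zeta-\xi|^2K_{\xi,h}(\zeta)^2\le\tfrac43\big(K_{\xi,h}(\zeta)-K_{\xi,h/2}(\zeta)\big).$$

For active $I$, it follows that

$$s_I\le\frac C\theta\int K_I(\xi)^2\big(u(\xi,h)-u(\xi,h/2)\big)\,d\nu(\xi).\tag{4}$$

Now fix $\xi$ and $j$, and consider the arcs of $\mathcal I$ with this value of $j$. The inequality $K_{\xi,h}(\zeta)K_I(\xi)\le2K_I(\zeta)$ and (2) give $u(\xi,h)\le C(1+j)^2D\theta$ for each of them. The intervals $(h/2,h]$ of different levels are disjoint. Hence the differences in (4) sum to at most $C(1+j)^2D\theta$ over these arcs. Multiplying by $K_I(\xi)^2\le C(1+j)^{-4}$, summing over $j$ and integrating gives (3). ∎

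### 3.2 Construction and algorithm

The search is expensive if $\theta$ is far below the total mass. We therefore lower $\theta$ gradually and suppress each cell once it has been found.

Let $h=2\pi/M$. For a cell $c$ and an integer $s\ge1$, the Fejér–Riesz theorem provides a rational function $\phi_{c,s}$ of degree $s$ with

$$|\phi_{c,s}(\zeta)|^2=\frac{|\zeta-x_c|^{2s}}{h^{2s}+|\zeta-x_c|^{2s}}\qquad(|\zeta|=1).$$

Applying $\phi_{c,s}(U)$ takes $s$ solves. We have $|\phi_{c,s}|\le1$ on the circle and $|\phi_{c,s}|^2\le4^{-s}$ on $c$.

The *neighbors* of $c$ are the five cells at most two positions away, including $c$. On a cell $j\ge3$ positions away, $|\zeta-x_c|\ge jh/2$, and hence $|\phi_{c,s}|^2\ge(1+4/j^2)^{-1}$. Consequently,

$$\prod_{c'}|\phi_{c',s(c')}|^2\ge e^{-4}\quad\text{on }c\tag{5}$$

for any product over distinct cells $c'$ that are not neighbors of $c$.

The second ingredient is the ADI approximation in Hardy space form [5]. Put $r=1-1/T$ and define

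$$\Phi:H^2\to\mathbb C^N,\quad\Phi g=g(rU)b,\qquad E:\mathbb C^T\to H^2,\quad Eu=\sum_{t=0}^{T-1}u_tr^{-t}z^t.$$

Then $Y=\Phi E$ and $\|E\|\le3$.

Let $B$ be a finite Blaschke product with nonzero zeros, and let $\Pi_B$ be the orthogonal projector onto $H^2\ominus B^2H^2$. If $a_1,a_2,\dots$ are the zeros of $B^2$, this space has the orthonormal basis

$$\frac{\sqrt{1-|a_j|^2}}{1-\bar a_jz}\prod_{i<j}\frac{z-a_i}{1-\bar a_iz}.$$

Their images under $\Phi$ are obtained recursively with one solve each. Thus $\Phi\Pi_BE$ can be computed with $2\deg B$ solves.

**Algorithm 1 (Adaptive-shift cSVD).** The inputs are $n$, $\delta$ and a budget $k$.

1. Set $v=b$, $\theta=1/2$ and $\beta=0$. No cell is marked.
2. Add $\|v\|^2/\theta$ to $\beta$. If $\beta\ge k$ or $\theta\le\delta^2/k$, set $\theta_*=\theta$ and go to step 4.
3. Apply Lemma 3 to $v$ and $\theta$. Put $s_\theta=\lceil\log_2(k\theta/\delta^2)\rceil$. For each listed cell $c$ not yet marked, mark it and replace $v$ by $\phi_{c,s_\theta}(U)v$. Halve $\theta$ and return to step 2.
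4. Form $B$ as follows. Each cell $c$ with a marked neighbor contributes the zero $rx_c$ with multiplicity $s_\theta$, where $\theta$ is the first round in which a neighbor of $c$ was marked.
5. Compute $\widehat Y=\Phi\Pi_BE$ and return its leading $n$ left singular vectors $Z$.

### 3.3 Error and cost analysis

**Proposition 1 (Snapshot approximation).** *There is an absolute constant $C_0$ such that, for $k\ge C_0n$, Algorithm 1 uses at most $Ck(\Lambda+\log\frac1\delta)$ solves and*

$$\max\big\{\|Y-\widehat Y\|_2^2,\ \|Y^*Y-\widehat Y^*\widehat Y\|_2\big\}\le\frac Ck\max\{e_n,\delta\}^2\,\|Y\|_F^2.\tag{6}$$

*Proof.* Let $v_\theta$ be the vector at the start of round $\theta$, and $\nu_\theta$ its spectral measure.

*Step 1: Cell masses.* We claim that $\nu_\theta(c)\le2\theta$ for every cell and every round up to $\theta_*$. This holds initially, and cell masses never increase. A cell marked in round $\theta$ retains mass at most $2\theta4^{-s_\theta}\le\delta^2/k$. This is below the threshold of every round in which a search is made. An unlisted cell has mass at most $\theta$. Thus all masses are at most $\theta$ after round $\theta$, and the claim follows by induction.

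*Step 2: Cost.* A search is made only while $\beta<k$, so the searches cost $Ck\Lambda$ solves. Let $N_\theta$ cells be marked in round $\theta$. Then $\sum_\theta N_\theta\le Ck$ and $N_\theta\le C/\theta$. Since $s_\theta\le1+\log_2^+(k\theta)+2\log_2(1/\delta)$ and $\theta$ runs through powers of two,

$$\sum_\theta N_\theta s_\theta\le Ck\log\frac1\delta+C\sum_{\theta>1/k}\frac{\log_2(k\theta)}\theta\le Ck\log\frac1\delta.$$

The filters cost $\sum N_\theta s_\theta$ solves, and $\deg B\le5\sum N_\theta s_\theta$. This proves the cost bound.

*Step 3: The final threshold.* Fix a cell $c$. The markings of its five neighbors divide the sequence $(\nu_\theta)$ into at most six runs. Let $\theta'$ be the last round of a run. By (5) and Step 1, every $\theta$ in that run satisfies

$$\nu_\theta(c)\le\min\{e^4\nu_{\theta'}(c),\mu(c)\}\le\min\{2e^4\theta',\mu(c)\}.$$

Summing a geometric series in each run gives $\sum_\theta\nu_\theta(c)/\theta\le C\min\{1,\mu(c)/\theta_*\}$. By Lemma 2, the final value of $\beta$ is at most $C_1(n+e_n^2/\theta_*)$ for an absolute constant $C_1\ge1$.

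Take $C_0=2C_1$. If the algorithm stops because $\beta\ge k$, then $\theta_*\le2C_1e_n^2/k$. Under either stopping rule,

$$\frac{\delta^2}{2k}<\theta_*\le\frac Ck\max\{e_n,\delta\}^2.\tag{7}$$

*Step 4: The error.* If $c$ has no marked neighbor, then $\mu(c)\le2e^4\theta_*$ by (5). If a neighbor was first marked in round $\theta$, then likewise $\mu(c)\le2e^4\theta$. In the second case, $B$ has $s_\theta$ factors with zero $rx_c$. At $z=r\zeta$ with $\zeta\in c$, each has squared modulus

$$\frac{r^2|\zeta-x_c|^2}{(1-r^2)^2+r^2|\zeta-x_c|^2}\le\frac12.$$

By (7), the measure $|B(r\zeta)|^2d\mu(\zeta)$ therefore has mass at most $C\theta_*$ on every cell. Since $tr^t\le T$ for all $t\ge0$, Lemma 1 gives

$$\int|g(r\zeta)|^2|B(r\zeta)|^2\,d\mu\le CT\theta_*\|g\|_{H^2}^2\qquad(g\in H^2).\tag{8}$$

For a unit vector $u$, write $Eu=g_1+B^2g_2$ with $g_1=\Pi_BEu$. Both $g_1$ and $g_2$ have norm at most $3$. We have $\widehat Yu=\Phi g_1$ and $(Y-\widehat Y)u=\Phi(B^2g_2)$. By (8) and Cauchy–Schwarz,

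$$\|\Phi(B^2g_2)\|^2\le CT\theta_*,\qquad|\langle\Phi g_1,\Phi(B^2g_2)\rangle|\le\int|g_1g_2B^2|(r\zeta)\,d\mu\le CT\theta_*.$$

Hence also $\big|\|Yu\|^2-\|\widehat Yu\|^2\big|\le CT\theta_*$. As $\|Y\|_F^2=T$, (7) yields (6). ∎

**Theorem 1 (Upper bound).** *For every system of Schrödinger type, Algorithm 1 with $k=\lceil Cn/\varepsilon\rceil$ achieves (1) using $O(\frac n\varepsilon(\Lambda+\log\frac1\delta))$ solves.*

*Proof.* Let $\gamma$ be the right-hand side of (6), and let $W$ contain the leading $n$ right singular vectors of $\widehat Y$. The Gram matrix estimate gives $\|YW\|_F^2\ge(1-e_n^2)\|Y\|_F^2-2n\gamma$. The range of $\widehat YWW^*$ lies in that of $Z$, so

$$\|(I-ZZ^*)Y\|_F^2\le\|Y(I-WW^*)\|_F^2+\|(Y-\widehat Y)W\|_F^2\le e_n^2\|Y\|_F^2+3n\gamma.$$

The choice of $k$ gives (1). ∎

### 3.4 Ensembles and general quadratic Hamiltonians

Now let $X=[X_1,\dots,X_P]$ collect real midpoint trajectories of $T$ snapshots each, for positive definite matrices $H_1,\dots,H_P$ of condition number at most $\kappa$. Define $e(Z)$ and $e_n$ from $Y=[I_N,\mathrm iI_N]X$, as in [1].

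**Corollary 1 (Ensembles).** *In this setting, (1) can be achieved deterministically with $O(\frac{\kappa n}{\varepsilon^2}(\Lambda+\log\frac1\delta))$ solves per trajectory. If all systems are of Schrödinger type, this holds with $\kappa$ replaced by $1$ and without definiteness.*

*Proof.* If $2n>T$, generate all snapshots. Otherwise, use that the $j$-th propagator is unitary on $\mathbb C^{2N}$ for the inner product given by $H_j$. The inner products require only one further product with $H_j$ per computed vector.

Let $V_c$ be the cSVD basis of the ensemble. Apply Proposition 1 in this inner product with rank $2n$, and compare with the rank-$2n$ matrix $V_cV_c^\top X_j$. Returning to Euclidean norms,

$$\|X_j-\widehat X_j\|_2^2\le\frac{C\kappa}k\big(\|(I-V_cV_c^\top)X_j\|_F^2+\delta^2\|X_j\|_F^2\big).$$

For systems of Schrödinger type, use the Euclidean inner product directly. Summing over $j$ shows that $\widehat Y=[I_N,\mathrm iI_N]\widehat X$ satisfies

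$$\|Y-\widehat Y\|_2^2\le C\kappa k^{-1}\max\{e_n,\delta\}^2\|Y\|_F^2.$$

Let $Y_n$ and $\widehat Y_n$ be best rank-$n$ approximations. Expanding $\|\widehat Y-\widehat Y_n\|_F^2\le\|\widehat Y-Y_n\|_F^2$ gives

$$\|Y-\widehat Y_n\|_F^2-\|Y-Y_n\|_F^2\le2\sqrt{2n}\,\|Y-\widehat Y\|_2\,\|Y_n-\widehat Y_n\|_F.$$

The last factor is at most $\|Y-\widehat Y_n\|_F+\|Y-Y_n\|_F$. Hence

$$\|Y-\widehat Y_n\|_F\le\|Y-Y_n\|_F+2\sqrt{2n}\,\|Y-\widehat Y\|_2,$$

and $k=\lceil C\kappa n/\varepsilon^2\rceil$ suffices. ∎

The LC network of [1] has $\kappa<6$, independently of its size.

## 4 Lower bounds

### 4.1 A fixed time step

Suppose a method applies only $U$, and forms all right-hand sides and its output from $b$ and earlier results. After $m$ solves, it is confined to the span of the first $m+1$ snapshots. The cSVD, rcSVD and Ops-rcSVD are of this kind.

**Proposition 2 (Almost a full pass is necessary).** *Let $T=nK$ with an integer $K\ge3$, and let $N\ge T$. There is a system of Schrödinger type, with $A$ possibly indefinite, such that $1/6\le e_n\le1/2$ and the following holds. If $0<\alpha<1$, $\alpha K$ is an integer, and the range of $Z$ lies in the span of the first $(1-\alpha)T$ snapshots, then*

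$$e(Z)^2\ge e_n^2+\alpha^3/80.$$

*Proof.* Put $\rho=1-1/(4K)$. Take orthonormal vectors $z_0,\dots,z_{T-1}$, and set

$$y_t=z_t\quad(t<n),\qquad y_t=\rho y_{t-n}+\sqrt{1-\rho^2}\,z_t\quad(t\ge n).$$

The Gram matrix of the $y_t$ is Toeplitz, so $y_t\mapsto y_{t+1}$ extends to a unitary matrix $U$. Multiplying $U$ by a unimodular scalar changes neither spans nor errors, so we may assume that $-1$ is not an eigenvalue. In an eigenbasis, $U$ is then the midpoint propagator of a real diagonal matrix $A$.

The snapshots form $n$ mutually orthogonal subsequences, each with Gram matrix $\Gamma=(\rho^{|j-l|})_{j,l<K}$. Its entries lie in $[3/4,1]$. Thus its largest eigenvalues satisfy $\gamma_1\ge3K/4$ and $\gamma_1-\gamma_2\ge K/2$, and its unit Perron vector has entries at least $\frac34K^{-1/2}$. Since $1-\rho^j\ge3j/(16K)$ for $j\le K$, every row sum is at most $(1-\frac3{80})K$. Hence $e_n^2=1-\gamma_1/K$ lies in $[1/36,1/4]$.

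Let $u$ be the leading left singular vector of one subsequence. Its coefficient on the $i$-th last vector $z_t$ of that subsequence, for $i<K$, is at least

$$\frac{\sqrt{1-\rho^2}}{\sqrt{\gamma_1}}\cdot i\cdot\frac34\cdot\frac3{4\sqrt K}\ge\frac{9i}{32K^{3/2}}.$$

The last $\alpha K$ of these vectors are orthogonal to the range of $Z$. Summing squares gives $1-\|Z^*u\|^2\ge\alpha^3/40$. Adding over the $n$ subsequences,

$$T\big(e(Z)^2-e_n^2\big)\ge(\gamma_1-\gamma_2)\,n\alpha^3/40\ge T\alpha^3/80.\qquad∎$$

For $\delta\le1/6$, condition (1) forces $\alpha^3\le60\varepsilon$. At least $(1-4\varepsilon^{1/3})T-n$ snapshots are therefore needed.

### 4.2 Arbitrary shifts

We now drop all restrictions on the method. We take $\tau=2$; other steps follow by rescaling $A$.

**Theorem 2 (Lower bound).** *There are absolute constants $c,\varepsilon_0>0$ and $n_0,T_0$ such that the following holds for $T\ge T_0$ and all $N$ sufficiently large in terms of $T$. The systems below are of Schrödinger type, and the spectrum of $A$ lies in $[1,3]$.*

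*(a) Let $\varepsilon\le\varepsilon_0$ and $n/\varepsilon\le T^{1/4}$. For every randomized method that makes at most $c\frac n\varepsilon\Lambda$ solves, there is a system with $e_n\ge1/2$ on which $e(Z)>(1+\varepsilon)e_n$ with probability at least $3/4$.*

*(b) Let $n_0\le n\le T^{1/4}$. For every randomized method that makes at most $cn\Lambda$ solves, there is a system with $e_n\le(\log T)^{-3/2}$ on which $e(Z)\ge1/100$ with probability at least $3/4$.*

Moment matching and random rotations are established tools for matrix–vector lower bounds [13]. A shifted solve, however, can inspect the spectrum at any scale. We therefore nest $\Theta(\Lambda)$ moment-matching measures, so that a solve uncovers only a bounded number of scales on average. Small random weights hide the remaining differences, even from exact arithmetic.

For the rest of this section, $T$ is large, $o(1)$ refers to $T\to\infty$, and spectral measures are taken with respect to $A$. We use the inequalities of Markov and Bernstein [16]: if $\deg p\le d$ and $|p|\le1$ on $[-1,1]$, then

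$$|p'|\le d^2\ \text{ on }[-1,1],\qquad|p(z)|\le e^{d|z|}\ \text{ for }z\in\mathbb C.\tag{9}$$

### 4.3 Construction of the hard systems

Set

$$d=\lceil\log^3T\rceil,\quad\eta=\log^{-4}T,\quad s=\frac{\eta}{2d^2(d+1)},\quad w=T^{-4/7},\quad r_j=T^{-6/7}(s/10)^j.$$

Let $G$ be the largest integer with $r_G\ge T^{-13/14}$. Then $G=\Theta(\Lambda)$.

**Moment matching.** Let $u_0,\dots,u_d$ be the zeros of the Chebyshev polynomial $\mathsf T_{d+1}$. Their Lagrange polynomials are

$$\ell_l=\frac1{d+1}\Big(1+2\sum_{j=1}^d\mathsf T_j(u_l)\mathsf T_j\Big),$$

so $|\ell_l|\le2$ and $|\ell_l'|\le2d^2$ on $[-1,1]$. For a probability measure $\sigma$ on $[-s,s]$, define

$$\mathcal G(\sigma)=(1-\eta)\sigma+\sum_{l=0}^d\Big(\frac\eta{d+1}+(1-\eta)\int(\ell_l(0)-\ell_l)\,d\sigma\Big)\delta_{u_l}.$$

By the choice of $s$, this is a probability measure. For $\deg p\le d$,

$$\int p\,d\mathcal G(\sigma)=(1-\eta)p(0)+\frac\eta{d+1}\sum_lp(u_l),$$

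which does not depend on $\sigma$. Moreover, $\mathcal G(\sigma)-\mathcal G(\sigma')=(1-\eta)(\sigma-\sigma')$ whenever $\sigma$ and $\sigma'$ have the same moments up to degree $d$.

**Clusters.** A cluster is specified by a center $x_0$, signs $\varsigma_1,\dots,\varsigma_G$ and a size $L\le1+\log T$. Let $\sigma_L$ be uniform on $L$ equispaced points of $[-s,s]$, with $\sigma_1=\delta_0$. Put $\pi_G=\mathcal G(\sigma_L)$. For $j=G,\dots,1$, let $\pi_{j-1}$ be $\mathcal G$ applied to the image of $\pi_j$ under $u\mapsto\varsigma_js/2+su/10$. The cluster is the image of $\pi_0$ under $u\mapsto x_0+r_0u$.

The $L$ points that descend from $\sigma_L$ are its *leaves*. Together they receive mass $(1-\eta)^{G+1}$ from $\sigma_L$. Define

$$x_j=x_{j-1}+\varsigma_jsr_{j-1}/2,\qquad I_j=[x_j-r_j,x_j+r_j],\qquad\Delta_j=\{z\in\mathbb C:|z-x_j|<4r_j\}.$$

The construction has two properties.

- **(P1)** Two clusters with the same center and the same first $j$ signs differ by a signed measure on $I_j$ of total variation at most $2$. This measure annihilates all polynomials of degree at most $d$.
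- **(P2)** For given $\varsigma_1,\dots,\varsigma_{j-1}$, the two possible disks $\Delta_j$ are disjoint and lie in $\Delta_{j-1}$.

**The random system.** Fix $k\le T^{1/4}$, sizes $L_0\ne L_1$ and a probability $p_*$. Place $k$ independent clusters at the centers $c_i=1+(2i-1)/k$, with uniform random signs. Each is *special*, of size $L_1$, with probability $p_*$, and has size $L_0$ otherwise.

Let $\Gamma_i$ consist of $T$ equispaced points of the *sector* $S_i=[c_i-w,c_i+w]$, including its endpoints. Add the mass

$$T^{-4}+T^{-5}\xi_\lambda$$

at each $\lambda\in\Gamma_i$, with independent standard normal $\xi_\lambda$. If some $|\xi_\lambda|>T$, which has probability at most $e^{-T}$, set all $\xi_\lambda$ to zero. Let $\mu_i$ be the resulting measure on $S_i$, and $\mu=\sum_i\mu_i$.

All possible measures $\mu$ are supported on one finite set $\Sigma\subset\bigcup_iS_i$. Let $A_0$ be diagonal with spectrum $\Sigma$ and multiplicities as equal as possible. Let $b_0$ have the entry $\sqrt{\mu(\{\lambda\})}$ in the first coordinate of each eigenspace, and zeros elsewhere. With an independent Haar orthogonal matrix $O$, set

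$$A=OA_0O^\top,\qquad b=Ob_0.$$

Let $P_i$ be the spectral projector of $A$ for $S_i$. For the output $Z$ of a method, put $\omega_i=\|P_iZ\|_F^2$. Then $\sum_i\omega_i=n$.

### 4.4 The special clusters cannot be located

For shifts $z_1,\dots,z_t$, let $Q_t(\lambda)=\prod_{j\le t}(\lambda-z_j)(\lambda-\bar z_j)$, omitting infinite shifts. Define the nested real spaces

$$\mathcal K_t^{(a)}=\{p/Q_t^a:\deg p\le2at\},\qquad a\in\{1,2,4\}.$$

In the *moment game*, a randomized player adaptively chooses shifts outside $\Sigma$. After round $t\ge0$, the player knows $\int f\,d\mu_i$ for all $i$ and all $f\in\mathcal K_t^{(4)}$.

**Lemma 4 (Reduction to moments).** *Let $m,n\le T$, and let $N$ be sufficiently large in terms of $T$. For every method with at most $m$ solves, there is a player with at most $m$ rounds who outputs $\omega_i'\ge0$ with $\sum_i\omega_i'\le n$, such that for every fixed $\mu$ the laws of $(\omega_i)$ and $(\omega'_i)$ differ by at most $T^{-4}$ in total variation.*

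The proof is in Appendix A. The next lemma shows that distant shifts see almost nothing inside $I_j$.

**Lemma 5 (Effect of distant shifts).** *Let $t\le T^{2/7}$ and $0\le j\le G$. Suppose that at most $G$ of the shifts $z_1,\dots,z_t$ lie in the disk $|z-c_i|<1/k$, and that none lies in $\Delta_j$. Let $f\in\mathcal K_t^{(4)}$ satisfy $|f|\le1$ on $\Gamma_i$. Then the integrals of $f$ against two clusters at $c_i$ that share these first $j$ signs differ by at most $T^{-10}$.*

*Proof.* Write $f=p/Q_t^4$, and fix $z$ with $|z-x_j|\le2r_j$. For $\lambda\in\Gamma_i$ and a zero $a$ of $Q_t$,

$$\frac{|\lambda-a|}{|z-a|}\le1+\frac{2w}{|z-a|}.$$

If $|a-c_i|\ge1/k$, this is at most $1+4wk$. For the remaining zeros, $|z-a|\ge2r_j$, so it is at most $T$. Since $twk\le1$, we obtain

$$|p(\lambda)|\le|Q_t(\lambda)|^4\le e^{32}T^{8G}|Q_t(z)|^4\qquad(\lambda\in\Gamma_i).$$

We have $\deg p\le8t$ and $64t^2\le(T-1)/2$. Markov's inequality therefore gives $\max_{S_i}|p|\le2\max_{\Gamma_i}|p|$. Also $|z-c_i|/w\le3T^{-2/7}$, so (9) gives $|p(z)|\le e^{24}\max_{S_i}|p|$.

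Thus $|f|\le2e^{56}T^{8G}$ on the disk $|z-x_j|\le2r_j$. On $I_j$, the Taylor polynomial of degree $d$ approximates $f$ within $2^{-d}$ times this bound. By (P1), the two integrals differ by at most $4e^{56}T^{8G}2^{-d}\le T^{-10}$. ∎

**Lemma 6 (Weight on special clusters).** *Let $n\le T^{1/4}$. For a method with at most $m\le kG$ solves, the quantity*

$$\Xi=\sum_{i\ \mathrm{special}}\min\{L_1,\omega_i\}$$

*satisfies*

$$\mathbb E\,\Xi\le p_*\Big(n+\frac{2L_1m}G\Big)+o(1).$$

*Proof.* We have $0\le\Xi\le n$, so changes of $O(T^{-4})$ in total variation are negligible. We may thus pass to the player of Lemma 4 and omit the truncation of the $\xi_\lambda$. Note that $m\le T^{2/7}$.

For each $i$, extend an orthonormal basis of $\mathcal K_t^{(4)}$ round by round, using the inner product $\sum_{\lambda\in\Gamma_i}f(\lambda)g(\lambda)$. This is an inner product because $8m<T$. The new information in a round consists of one number for each new basis function $f$:

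$$\int f\,d\pi^{(i)}+T^{-4}\sum_{\lambda\in\Gamma_i}f(\lambda)+T^{-5}\sum_{\lambda\in\Gamma_i}f(\lambda)\xi_\lambda,\tag{10}$$

where $\pi^{(i)}$ is the $i$-th cluster. Given the clusters and all earlier numbers, the last sum is standard normal, since $f$ is a unit vector orthogonal to its predecessors.

We compare this with an *ideal game*. Each cluster has a depth, initially zero. Whenever a shift $z$ falls in the disk $|z-c_i|<1/k$, increase the depth of cluster $i$ by one. Continue increasing it while $z\in\Delta_j$, where $j$ is the current depth. Reaching depth $j\le G$ reveals $\varsigma_j$. At depth $G+1$ the cluster is *exposed*: its size is revealed and its depth no longer changes.

The ideal game answers by (10) with one modification. An unexposed cluster is replaced by the cluster with the same revealed signs, all other signs positive, and size $L_0$.

By (P2) and the depth rule, every unexposed cluster satisfies the assumptions of Lemma 5. Given the clusters and the same history, corresponding answers in the two games are therefore normal with standard deviation $T^{-5}$ and means at most $T^{-10}$ apart. There are at most $k(8m+1)$ answers. The joint laws of clusters and transcript thus differ by at most $k(8m+1)T^{-5}\le T^{-4}$.

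In the ideal game, the transcript depends only on revealed data and independent randomness. Unrevealed signs and sizes retain their prior distribution. By (P2), a shift lies in a newly revealed disk with probability at most $1/2$. Each round affects at most one cluster, so it raises the total depth by at most $2$ in expectation. Hence at most $2m/G$ clusters are exposed in expectation.

A cluster is special with probability $p_*$ at the moment of its exposure, so exposed clusters contribute at most $2p_*L_1m/G$ to $\mathbb E\,\Xi$. The sizes of the other clusters are independent of the output. They contribute at most $p_*\mathbb E\sum_i\omega_i'\le p_*n$. ∎

### 4.5 Proof of Theorem 2

In each sector, the total mass that does not come from $\sigma_L$ is at most

$$\eta_*:=(G+1)\eta+2T^{-3}\le\log^{-3}T.$$

Moreover, $Tk\le\|Y\|_F^2\le(1+o(1))Tk$. Split $Y=Y_{\rm leaf}+Y_{\rm off}$, using the spectral projector onto the leaves. A cell meets the image of at most one sector, so Lemma 1 gives

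$$\|Y_{\rm off}\|_2^2\le17T\eta_*,\qquad\|Y_{\rm off}\|_F^2\le Tk\eta_*.\tag{11}$$

For a leaf $a$, let $u_a$ be the normalized component of $b$ in its eigenspace, and let $L(a)$ be the size of its cluster. Its mass is $(1+o(1))/L(a)$.

The frequencies $2\arctan a$ of distinct leaves are at least $T^{-0.95}$ apart. Two normalized sequences $T^{-1/2}(e^{-\mathrm it\varphi})_{t<T}$ with frequencies $\varphi,\varphi'$ in this range have inner product of modulus at most $\pi/(T|\varphi-\varphi'|)$. By Gershgorin's theorem, their Gram matrix is $I+o(1)$. Therefore, in the Loewner order,

$$(1-o(1))\sum_a\frac{u_au_a^*}{L(a)}\preceq\frac{Y_{\rm leaf}Y_{\rm leaf}^*}T\preceq(1+o(1))\sum_a\frac{u_au_a^*}{L(a)}.\tag{12}$$

Finally, the leaves of a cluster $i$ of size $L$ satisfy

$$\sum_a\|Z^*u_a\|^2\le\min\{L,\omega_i\}.\tag{13}$$

In both parts, we choose $c$ so that the number of solves is at most $10^{-3}kG$.

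*Proof of (a).* Take $\varepsilon_0=1/20000$ and

$$k=\lfloor n/(20\varepsilon)\rfloor\ge1000n,\qquad L_1=1,\qquad L_0=\lceil\log T\rceil,\qquad p_*=20n/k.$$

By (11)–(13), every $Z$ satisfies

$$\|Z^*Y\|_F^2/T\le\Xi+o(n).\tag{14}$$

In particular, $e_n^2\ge1-2n/k\ge1/4$.

By Chebyshev's inequality, there are at least $n$ special clusters with probability at least $0.94$. On this event, the vectors $u_a$ of $n$ special leaves capture $(1-o(1))nT$ of $\|Y\|_F^2$, and the cSVD captures at least as much. If $e(Z)\le(1+\varepsilon)e_n$, then $e(Z)^2-e_n^2\le3\varepsilon$, and hence

$$\|Z^*Y\|_F^2/T\ge(1-o(1))n-6\varepsilon k\ge0.6n.$$

By (14), this requires $\Xi\ge n/2$.

Lemma 6 gives $\mathbb E\,\Xi\le0.06n+o(1)$. The method therefore succeeds with probability at most $0.06+0.12+o(1)<1/4$ on the random system. Some fixed system has the asserted property.

*Proof of (b).* Take

$$k=\lfloor n/4\rfloor,\qquad L_0=1,\qquad L_1=1000,\qquad p_*=1/1000.$$

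For $n\ge n_0$, we have $n\le5k$, and the number of special clusters lies in $[k/2000,k/500]$ with probability at least $0.95$. On this event there are at most $3k\le n$ leaves, so $e_n^2\le\eta_*$ by (11).

Lemma 6 gives $\mathbb E\,\Xi\le0.007k+o(1)$. Thus $\Xi\le k/4$ with probability at least $0.97$. When both events occur, (12) and (13) yield

$$\|(I-ZZ^*)Y_{\rm leaf}\|_F^2\ge(1-o(1))\frac T{1000}\Big(\frac k2-\frac k4\Big).$$

By (11), $e(Z)\ge4000^{-1/2}-o(1)\ge1/100$. The two events occur together with probability greater than $0.9$. Averaging over the systems in the first event gives the assertion. ∎

## 5 Conclusion

The table lists the number of solves for one trajectory of Schrödinger type.

| Method or class | Solves | Source |
|---|---|---|
| rcSVD with regenerated snapshots | $2(T-1)$ | [1, 3] |
| Ops-rcSVD | $T-1$ | [1] |
| Span of the time steps, $n\mid T$, $\delta\le1/6$ | at least $(1-4\varepsilon^{1/3})T-n-1$ | Proposition 2 |
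| Adaptive shifts | $O(\frac n\varepsilon(\Lambda+\log\frac1\delta))$ | Theorem 1 |
| Any randomized method, $\varepsilon\le\varepsilon_0$, $n/\varepsilon\le T^{1/4}$, $N$ large | $\Omega(\frac n\varepsilon\Lambda)$ | Theorem 2 |

Under the conditions of the last row and for $T^{-1/\log\log T}\le\delta\le1/2$, the worst-case number of solves needed for (1) is

$$\Theta\Big(\frac n\varepsilon\,\frac{\log T}{\log\log T}\Big).$$

Randomization improves this by at most a constant factor.

These are asymptotic statements about solves in exact arithmetic. A new shift generally needs a new factorization, whereas time stepping reuses one. We have not optimized constants and do not claim a speedup at the problem sizes of [1]. It remains open whether the term $\log(1/\delta)$ can be removed, whether the lower bound extends to all $n/\varepsilon\le T^{1-o(1)}$, and what the optimal dependence on $\kappa$ is in Corollary 1.

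## Appendix A: Reduction from solves to moments

The idea of simulating adaptive queries to a randomly rotated matrix by Krylov data appears in [13]. We give a direct argument for shifted solves.

*Proof of Lemma 4.* Fix $\mu$. Since $\Sigma$ is known, shifts in $\Sigma$ give no information and may be omitted. Split all vectors into real and imaginary parts, and treat the columns of $Z$ as final submitted vectors. Put $p=2(m+n)$ and $g_0=b_0$, and let $g_1,\dots,g_p$ be independent standard Gaussian vectors in $\mathbb R^N$.

*Step 1: Sampling $O$ as needed.* Let $\mathcal S$ be the real span of $b$ and all vectors submitted or returned so far. Given the history and $O^\top|_{\mathcal S}$, the restriction of $O^\top$ to $\mathcal S^\perp$ is a uniformly distributed isometry onto $(O^\top\mathcal S)^\perp$.

If the method submits a new unit direction in $\mathcal S^\perp$, we may therefore take its image under $O^\top$ to be the normalized projection of the next unused $g_j$ onto $(O^\top\mathcal S)^\perp$. If an answer contains a new direction, the method sees it as a uniformly random unit vector in $\mathcal S^\perp$.

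The real and imaginary parts of a degree-one rational function with pole $z_{t+1}$ multiply $\mathcal K_t^{(1)}$ into $\mathcal K_{t+1}^{(1)}$. By induction, after $t$ solves every vector in $O^\top\mathcal S$ has the form $\sum_jf_j(A_0)g_j$ with $f_j\in\mathcal K_t^{(1)}$.

Consequently, the whole interaction and the numbers $\omega_i$ can be generated from independent randomness and the quantities

$$\sum_{\lambda\in\Sigma\cap S_i}f(\lambda)\langle g_j,g_l\rangle_\lambda,\qquad f\in\mathcal K_t^{(2)},\quad0\le j,l\le p,\tag{15}$$

which are supplied after round $t$. Here $\langle\cdot,\cdot\rangle_\lambda$ is the inner product restricted to the eigenspace of $\lambda$.

*Step 2: The entries with $j,l\ge1$.* Let $\gamma_\lambda\in\mathbb R^p$ collect the first coordinates of $g_1,\dots,g_p$ in this eigenspace, and let $R_\lambda$ be its dimension. Then

$$(\langle g_j,g_l\rangle_\lambda)_{j,l\ge1}=\gamma_\lambda\gamma_\lambda^\top+W_\lambda,$$

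where $W_\lambda$ is an independent Wishart matrix with $R_\lambda-1$ degrees of freedom.

For fixed $p$, the centered Wishart matrix divided by $\sqrt{R_\lambda}$ converges in total variation to a nondegenerate Gaussian symmetric matrix. The shift $\gamma_\lambda\gamma_\lambda^\top/\sqrt{R_\lambda}$ tends to zero. Hence the joint law of $(\gamma_\lambda,\gamma_\lambda\gamma_\lambda^\top+W_\lambda)$ approaches that of $(\gamma_\lambda,W_\lambda)$ in total variation.

For large $N$, replacing all these matrices by the $W_\lambda$ changes the law by at most $T^{-4}$, uniformly in $\mu$. The player samples the $W_\lambda$ without knowing $\mu$.

*Step 3: The remaining entries.* For $j=l=0$, (15) equals $\int f\,d\mu_i$, which the player knows. For $j=0<l$, it equals

$$\sum_{\lambda\in\Sigma\cap S_i}f(\lambda)\sqrt{\mu(\{\lambda\})}\,(\gamma_\lambda)_l.$$

These are centered Gaussian processes in $f$, independent for distinct pairs $(i,l)$, with covariance $\int f_1f_2\,d\mu_i$. Since $f_1f_2\in\mathcal K_t^{(4)}$, the player knows the covariance. Each new shift depends only on earlier data, so the player can sample the new values from their Gaussian conditional law given the earlier ones.

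The player runs the method on these simulated data and outputs the resulting weights. If a computation is undefined, or if the weights violate $\omega_i'\ge0$ or $\sum_i\omega_i'\le n$, the player outputs zeros. This never happens for the true data (15), so the total variation bound is preserved. ∎
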